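# An Airy term in the convergence of values in optimal stopping along adaptive subdivisions

Claude

*Autonomous unpublished manuscript*

**Abstract:** A continuous process is observed at $n$ dates, each chosen from the earlier observations, and must be stopped at one of them. For finite horizon problems with a regular and non-degenerate stopping boundary, in any dimension, we determine the loss of value up to a power of $n$. It is
$$\exp\Big(-\sqrt{n/8}-\tfrac{3^{5/3}}{4}\,\alpha\,(n/8)^{1/6}\Big),$$
where $-\alpha$ is the first zero of the Airy function. This covers the American put in the Black–Scholes model. Under the same assumptions, we find the asymptotic effect of a small price per observation. For perpetual discounted Brownian problems with a bounded, smooth and non-degenerate continuation region, we show that the leading term is governed by a Hardy constant of that region.

## 1 Introduction

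Let $X$ be a continuous process with values in $\mathbb R^m$, with $X_0$ deterministic, adapted to a filtration $\mathcal F$. Let $\gamma$ be a bounded continuous reward, and write $\mathcal T_L$ for the stopping times with values in $[0,L]$. The value of the stopping problem is
$$\Gamma(L)=\sup_{\tau\in\mathcal T_L}\mathbb E[\gamma(\tau,X_\tau)].$$

Toldo (2004) and Coquet and Toldo (2007) approximate $\Gamma(L)$ by discretizing $X$ along deterministic subdivisions. The discretized process carries its own filtration, so that nothing is seen between two dates. We keep this restriction, and we ask exactly how fast the values converge when the observer builds the subdivision from what he has seen.

An *adaptive subdivision* is a nondecreasing sequence $\pi=(t_k)_{k\ge0}$ in $[0,L]$, with $t_0=0$, such that $t_{k+1}$ is a measurable function of $X_{t_0},\dots,X_{t_k}$ and $N=\#\{k:t_{k+1}>t_k\}$ is finite. The observer stops at its last date $\tau$. We put
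$$\mathcal R(\pi)=\Gamma(L)-\mathbb E[\gamma(\tau,X_\tau)],\qquad \Gamma_n(L)=\sup_{\pi:\,N\le n}\mathbb E[\gamma(\tau,X_\tau)].$$

**Remark 1.** If the dates could be arbitrary stopping times, one date would be enough. What matters is that each date is fixed at the previous one. Our lower bounds on $\mathcal R$ use only that $t_{k+1}$ is $\mathcal F_{t_k}$-measurable.

For regular grids, Dupuis and Wang (2005) found an error of the order of the mesh in a class of one-dimensional problems. Adaptive subdivisions are the observation strategies of Bayraktar and Kravitz (2015), who prove convergence of the values in quickest detection. Dyrssen and Ekström (2018) study a sequential test with a price per observation. Bartroff (2006) optimizes the crossing of a distant level in a bounded mean number of stages.

Shortening the steps near a boundary is a familiar device in the simulation of exit times; see Hoel and Ragunathan (2022). The closest rates concern the search for the extremum of a Brownian path, where the dates need not increase. There, Calvin, Hefter and Herzwurm (2017) obtain a superpolynomial rate, and Grill, Valko and Munos (2018) reach accuracy $\varepsilon$ with $O(\log^2\varepsilon)$ evaluations on average.

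Our main result gives $\log(\Gamma(L)-\Gamma_n(L))$ with an error $O(\log n)$. At this accuracy a term of order $n^{1/6}$ appears, and its coefficient does not depend on the model.

The idea is the following. At distance $y$ from the boundary, waiting for a time $y^2/K$ costs roughly $y^2e^{-K/2}$. To balance the costs of the successive steps, $K$ should be affine in $\log(1/y)$. The paths that exhaust the budget then feel a linear potential in the variable $\log(1/y)$, while the horizon acts as a wall. The ground state of a linear potential above a wall is an Airy function. This last mechanism is known in other settings: we borrow the diffusion of Ferrari and Spohn (2005), and Maillard and Zeitouni (2016) use a slowly varying Airy profile for branching Brownian motion.

The results are stated in Section 2. Section 3 constructs a good subdivision. Section 4 gives an inequality that counts the dates of an arbitrary subdivision, and Section 5 deduces the matching lower bound. Sections 6 and 7 treat costly observations and the infinite horizon. Section 8 checks the assumptions for moving domains and for the American put.

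Filtrations satisfy the usual conditions. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the model and on parameters fixed at the start of a proof, but never on $n$ or $\pi$. We refer to Revuz and Yor (1999) for stochastic calculus and to Gilbarg and Trudinger (2001) for elliptic estimates.

## 2 Statement of the results on the speed of convergence

In the following definition, $Y$ plays the role of the signed distance to the stopping boundary, possibly truncated.

**Definition 2.** Let $L<\infty$. The problem is *regular* if there are $\varepsilon_0>0$ and a process $Y_t$, which is a continuous function of $(t,X_t)$ with $Y_0>0$, such that the following conditions hold.

**(H1)** We have $Y_t=Y_0+M_t+\int_0^t\beta_s\,ds-a(t)$, where:

- $M$ is a continuous martingale with $d\langle M\rangle_t=v_t\,dt$, $0\le v_t\le1$, and $v_t=1$ when $|Y_t|\le\varepsilon_0$;
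- $\beta$ is bounded and progressive;
- $a$ is deterministic, continuous and nondecreasing on $[0,L]$, and locally Lipschitz on $[0,L[$.

**(H2)** There are progressive processes with $0\le U_t\le C(Y_t^+\wedge1)1_{\{t<L\}}$ and $0\le g_t\le C1_{\{Y_t\le0\}}$ such that, for every $\tau\in\mathcal T_L$,
$$\Gamma(L)-\mathbb E[\gamma(\tau,X_\tau)]=\mathbb E\Big[U_\tau+\int_0^\tau g_t\,dt\Big].$$

**(H3)** For all $L'<L$ and $y_1>0$, there is $c>0$ such that, for $t\le L'$, we have $U_t\ge cY_t^2$ when $0\le Y_t\le y_1$, and $g_t\ge c$ when $-\varepsilon_0\le Y_t\le0$.

**(H4)** The time $\theta=\inf\{t:Y_t\le0\}$, with $\inf\emptyset=\infty$, satisfies $p:=\mathbb P[\theta<L]>0$ and $\mathbb P[\theta=L]=0$.

Condition (H2) is the early exercise premium formula, and (H3) is a non-degeneracy condition at the boundary.

Let $-\alpha=-2.338\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$, and put
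$$\Lambda_n=\Big(\frac n8\Big)^{1/2}+\frac{3^{5/3}}4\,\alpha\,\Big(\frac n8\Big)^{1/6}.$$

**Theorem 3.** *For a regular problem, there is $C$ such that, for all large $n$,*
$$n^{-C}e^{-\Lambda_n}\le\Gamma(L)-\Gamma_n(L)\le n^{C}e^{-\Lambda_n}.$$

When the number of dates is free but each of them has a price, the model enters the leading term through $p$.

**Theorem 4.** *For a regular problem, as $\eta\downarrow0$,*
$$\Gamma(L)-\sup_\pi\mathbb E[\gamma(\tau,X_\tau)-\eta N]\sim p\,\eta\log^2\eta .$$

The finite horizon cannot be dropped from Theorem 3. Take $L=\infty$, all dates being finite. Let $X$ be a Brownian motion in $\mathbb R^m$ started at $x_0$, and let $\gamma(t,x)=e^{-rt}f(x)$, with $r>0$ and $f$ bounded and Lipschitz. Denote the value function by $V$, and suppose that $V(x_0)>f(x_0)$. Let $D$ be the component of $\{V>f\}$ containing $x_0$, and let $\delta(x)=\operatorname{dist}(x,D^c)$.

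**Theorem 5.** *Assume that $D$ is bounded and smooth. Assume also that the distribution $g=rV-\frac12\Delta V$ is a bounded function, which is bounded away from $0$ on $O\setminus D$ for some neighbourhood $O$ of $\bar D$. Then*
$$\lim_{n\to\infty}\frac{\log(\Gamma(\infty)-\Gamma_n(\infty))}{\sqrt n}=-\sqrt{\frac\mu2},\qquad\text{where}\quad \mu=\inf_{\psi\in C_c^\infty(D)\setminus\{0\}}\frac{\int(|\nabla\psi|^2+2r\psi^2)}{\int\psi^2/\delta^2}.$$

One has $0<\mu\le1/4$, with $\mu=1/4$ if $D$ is convex or $r$ is large (Brezis and Marcus, 1997). Section 8 gives examples where $\mu$ is arbitrarily small.

We prove the two inequalities of Theorem 3 separately. Both proofs use the function
$$\mathcal N(\lambda)=8\lambda^2-12\cdot3^{2/3}\alpha\,\lambda^{4/3}.$$
It is increasing for large $\lambda$, and
$$\mathcal N^{-1}(n)=\Lambda_n+O(1).\tag{1}$$
Both also use the positive multiple $\chi$ of $s\mapsto\mathrm{Ai}(s-\alpha)$ for which $\int_0^\infty\chi^2=1$. Thus $\chi''=(s-\alpha)\chi$, $\chi(0)=0<\chi'(0)$, and $\chi>0$ on $]0,\infty[$. The function $\chi$ and its derivatives decay faster than exponentially at $+\infty$.

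## 3 Proof of the inequality $\Gamma(L)-\Gamma_n(L)\le n^Ce^{-\Lambda_n}$

For $y>0$ put $\hat y=y/(1+y)$ and $z(y)=z_0-\log\hat y$, where $z_0\ge1$ will be fixed in Lemma 7. Put $z(y)=+\infty$ for $y\le0$. On $]0,\infty[$,
$$z'=-\hat y^{-1}+O(1),\qquad z''=\hat y^{-2}+O(\hat y^{-1}),\qquad|z^{(i)}|\le Cy^{-i}\quad(1\le i\le4).\tag{2}$$

Let $t<L$ be a stopping time with $Y_t=y>0$, and let $K\ge1$ be $\mathcal F_t$-measurable. The *step with margin $K$* goes to the largest $t'\le L$ such that $h=t'-t$ and $h_a=a(t')-a(t)$ satisfy
$$\frac h{\hat y^2}+\frac{h_a}{\hat y}\le\frac1K.\tag{3}$$
Equality holds if $t'<L$. We write $\mathbb E_t$ for $\mathbb E[\,\cdot\,|\mathcal F_t]$ and $z$ for $z(y)$.

**Lemma 6.** *(i) We have $\mathbb E_t\int_t^{t'}g_s\,ds\le Ce^{-2z-K/2}$.*

*(ii) Let $G$ be nonincreasing and $C^4$ on $[z_0,\infty[$, with a finite limit $G(\infty)$. Suppose that $|G^{(i)}(\tilde z)|\le Ae^{|\tilde z-z|}$ for all $\tilde z\ge z_0$ and $1\le i\le4$. Then*
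$$\mathbb E_tG(z(Y_{t'}))\le G(z)+\frac{h_a}{\hat y}G'(z)+\frac h{2\hat y^2}(G''+G')(z)+CA\Big(h_a+\frac h{\hat y}+\frac1{K^2}\Big).$$

*Proof.* Let $\bar\beta=\sup|\beta|$, $C_1=1+\bar\beta$ and $\tilde M_s=M_s-M_t$.

(i) On $[t,t']$ we have $Y_s\ge\hat y(1-C_1/K)+\tilde M_s$ and $\langle\tilde M\rangle_s\le\hat y^2/K$. If $K\ge C_1$, the exponential inequality for martingales gives
$$\mathbb P[Y_s\le0\,|\,\mathcal F_t]\le e^{-K(1-C_1/K)^2/2}\le e^{C_1-K/2}.$$
The final bound is trivial if $K<C_1$. We integrate it and use $h\le\hat y^2=e^{2z_0-2z}$.

(ii) The function $F=G\circ z$ is nondecreasing on $\mathbb R$. For $\tilde y\ge y/2$ we have $e^{|z(\tilde y)-z|}\le4\tilde y/y$. By (2), it follows that $|F^{(i)}|\le CAy^{-i}$ on $[y/2,\infty[$. Hence, for every real $x$,
$$F(y+x)\le F(y)+xF'(y)+\frac{x^2}2F''(y)+\frac{x^3}6F'''(y)+CA\frac{x^4}{y^4}.$$
This is Taylor's formula if $x\ge-y/2$, and it follows from $F(y+x)\le F(y)$ otherwise.

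Take $x=\tilde M_{t'}+\bar\beta h-h_a$, so that $Y_{t'}\le y+x$. Since $0\le1-v_s\le1\wedge(|Y_s|/\varepsilon_0)$, we have $\mathbb E_t(1-v_s)^2\le C\hat y^2$ on $[t,t']$. Therefore
$$\mathbb E_t\tilde M_{t'}^2=h+O(h\hat y),\qquad\mathbb E_t\tilde M_{t'}^3=3\,\mathbb E_t\int_t^{t'}\tilde M_s(v_s-1)\,ds=O(h\hat y^2).$$
Also $\mathbb E_t\tilde M_{t'}^4\le Ch^2$ and $|\bar\beta h-h_a|\le C_1\hat y/K$. We obtain
$$\mathbb E_tF(Y_{t'})\le F(y)-h_aF'(y)+\tfrac h2F''(y)+CA(h/\hat y+K^{-2}).$$
It remains to express $F'$ and $F''$ by means of (2). $\square$

For $\lambda\ge1$, we define
$$R=(8\lambda/3)^{1/3},\qquad\bar z=z\wedge(\lambda/3),\qquad w_\lambda(z)=R\,\chi(z/R)+\sqrt{z/R}-1/z.$$
The first term of $w_\lambda$ is the Airy profile. The second keeps $w_\lambda$ away from zero for large $z$, and the third will absorb the drift.

**Lemma 7.** *There are $z_0\ge1$ and $\lambda_0$ such that, for $z\ge z_0$ and $\lambda\ge\lambda_0$, the function $w=w_\lambda$ satisfies:*

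*(a) $1\le w\le Cz$, $\ |w'|\le w/4$, and $|w^{(i)}|\le C$ for $1\le i\le4$;*

*(b) $w''/w\le\bar zR^{-3}-\alpha R^{-2}-cz^{-4}+C/\lambda$;*

*(c) $\partial_\lambda\log w_\lambda\ge-C/\lambda$.*

*Proof.* Let $s=z/R$, and call the three terms $w_1,w_2,w_3$.

(a) The bounds $w\le Cz$ and $|w^{(i)}|\le C$ are clear for $z\ge1$. For any $s_1>0$ we have $w_1+w_2\ge\min(c(s_1)z,\sqrt{s_1})$ with $c(s_1)>0$. So $w\to\infty$ as $z\to\infty$, uniformly in $\lambda$, and (a) holds if $z_0$ is large.

(b) Let $P=zR^{-3}-\alpha R^{-2}$. Then
$$w_1''=Pw_1,\qquad w_2''-Pw_2=R^{-2}\big((\alpha-s)\sqrt s-\tfrac14s^{-3/2}\big),\qquad w_3''-Pw_3\le R^{-3}-2z^{-3}.$$
The middle expression is positive only for $s$ in a compact subset of $]0,\infty[$. It is therefore at most $CR^{-2}\chi(s)=CR^{-3}w_1$. As $w_1\le2w$ and $1\le w\le Cz$, this proves (b) for $z\le\lambda/3$.

For $z>\lambda/3$ we use $w''\le C/R-2z^{-3}$ instead. In this case $\bar zR^{-3}=1/8$, which exceeds $C/R+\alpha R^{-2}$ for large $\lambda$.

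(c) Since $\chi'<0$ for large $s$, we have $s\chi'\le C\chi$ on $]0,\infty[$. Hence
$$3\lambda\,\partial_\lambda w=R(\chi-s\chi')-\tfrac12\sqrt s\ge-C(w_1+w_2)\ge-2Cw.\qquad\square$$

We now apply Lemma 6 with
$$G_\lambda(z)=e^{-z/2}w_\lambda(z),\qquad K=2\lambda-3\bar z\in[\lambda,2\lambda].$$
Part (i) gives
$$\mathbb E_t\int_t^{t'}g_s\,ds\le Ce^{-\lambda}G_\lambda(z).\tag{4}$$
By (a), $-\frac34\le G_\lambda'/G_\lambda\le-\frac14$, and part (ii) applies with $A=CG_\lambda(z)$. By (b),
$$\frac{G_\lambda''+G_\lambda'}{2G_\lambda}=\frac{w''}{2w}-\frac18\le-\nu-cz^{-4}+\frac C\lambda,\qquad\text{where}\quad\nu=\frac K{16\lambda}+\frac\alpha{2R^2}.$$
We may assume that $\lambda_0$ is so large that $\nu\le1/4$. Since $\hat y=e^{z_0-z}$, the quantity $C/\hat y-cz^{-4}/\hat y^2$ is bounded above. When $t'<L$, equality in (3) thus yields
$$\mathbb E_tG_\lambda(z(Y_{t'}))\le G_\lambda(z)\exp\Big(-\frac\nu K+C_2(h+h_a)+\frac C{\lambda^2}\Big),\qquad\frac\nu K\ge\frac{1+4\alpha R^{-2}}{16\lambda}.\tag{5}$$

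Note that $\mathcal N'(\lambda)=16\lambda(1-4\alpha R^{-2})$. Increasing $\lambda_0$ if necessary, we can define $\lambda_j\ge\lambda_0$ by $\mathcal N(\lambda_j)=\mathcal N(\lambda_0)+j$. For $j\ge1$, $\lambda_j^2$ is of order $j$, and
$$\lambda_j-\lambda_{j-1}=\frac{1+4\alpha R(\lambda_j)^{-2}}{16\lambda_j}+O(1/j).\tag{6}$$

Here is the subdivision. If $k<n$, $t_k<L$ and $Y_{t_k}>0$, take the step with margin $K=2\lambda-3\bar z$ for $\lambda=\lambda_{n-k}$. Otherwise put $t_{k+1}=t_k$. Let
$$\Phi_k=e^{-C_2(t_k+a(t_k))}\,G_{\lambda_{n-k}}(z(Y_{t_k}))\,1_{\{t_k<L\}}.$$
By (c) and (6), $G_{\lambda_{j-1}}\le e^{C/j}G_{\lambda_j}$. Together with (5) and (6), this gives, for $j=n-k\ge1$,
$$\mathbb E\Phi_{k+1}\le e^{\lambda_{j-1}-\lambda_j+C/j}\,\mathbb E\Phi_k.$$
Hence $\mathbb E\Phi_k\le n^Ce^{\lambda_{n-k}-\lambda_n}$ for $0\le k\le n$. Since $U_{t_n}\le C\Phi_n$, (H2) and (4) give
$$\mathcal R(\pi)\le C\sum_{k<n}e^{-\lambda_{n-k}}\,\mathbb E\Phi_k+C\,\mathbb E\Phi_n\le n^Ce^{-\lambda_n}.$$
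By (1), this is the upper bound of Theorem 3. $\square$

## 4 Counting the dates of a subdivision

Given a filtration $\mathcal G$, we call a subdivision *announced* if its dates $0=t_0\le t_1\le\cdots$ are finite stopping times, $t_{k+1}$ is $\mathcal G_{t_k}$-measurable, and $N<\infty$. Adaptive subdivisions are announced for $\mathcal F$.

Let $\zeta$ be a bounded stopping time. Let $\rho$ be a continuous semimartingale on $[0,\zeta]$, positive on $[0,\zeta[$. It represents a required number of dates per unit of time. Put $b_t=(t_{k+1}-t)\rho_t$ for $t_k\le t<t_{k+1}$, and define the *alarm time*
$$\sigma=\zeta\wedge\tau\wedge\inf\{t:b_t\ge1\}.$$
The process $b$ is adapted and right-continuous, so $\sigma$ is a stopping time. Moreover $0\le b<1$ before $\sigma$.

**Lemma 8.** *We have*
$$\int_0^\sigma\rho_t\,dt\le N+\int_0^\sigma b_t\,\frac{d\rho_t}{\rho_t}.$$
*On $\{\sigma<\zeta\}$, either $\tau=\sigma$ or $\tau\ge\sigma+1/\rho_\sigma$.*

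*Proof.* Suppose that $t_k<s:=t_{k+1}\wedge\sigma$. Since $t_{k+1}$ is known at time $t_k$, we may integrate by parts:
$$\int_{t_k}^s\rho_t\,dt=b_{t_k}-(t_{k+1}-s)\rho_s+\int_{t_k}^s(t_{k+1}-t)\,d\rho_t\le1+\int_{t_k}^sb_t\,\frac{d\rho_t}{\rho_t}.$$
There are at most $N$ such intervals, and we sum over them. Finally, if $\sigma<\zeta\wedge\tau$, then $b_\sigma\ge1$ by right-continuity. The next date is then at least $\sigma+1/\rho_\sigma$. $\square$

For regular problems, we shall use this lemma after magnifying a neighbourhood of the boundary. Given a real Brownian motion $W$, an announced subdivision and an integer $n$, put
$$\ell=(W_\tau^+\wedge1)^2\,1_{\{\tau\le n\}}+\int_0^{\tau\wedge n}1_{\{W_t\le0\}}\,dt.$$

**Lemma 9.** *Consider a regular problem. Fix $\varepsilon\in]0,1[$ and a law on $]0,1]$. Fix $L'<L$ and $y_1$ such that $p'=\mathbb P[\theta\le L',\ \sup_{[0,\theta]}Y\le y_1]>0$.*

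*For all large $n$ and every adaptive subdivision $\pi$, there are, on an enlarged space, a probability $\mathbb P'\le\frac{1+\varepsilon}{p'}\mathbb P$, a filtration $\mathcal G$, a $(\mathbb P',\mathcal G)$-Brownian motion $W$ with the given initial law, and a $\mathcal G$-announced subdivision with $N'\le N$ dates, for which*
$$\mathbb E'\ell\le Cn^2\,\mathcal R(\pi)+Ce^{-cn}.$$

*Proof.* Add to $\mathcal F_0$ an independent variable $\Theta$ with the given law. Let $\sigma_0$ be the first time at which $Y=\Theta/n$, and let $\Omega_0=\{\sigma_0\le L',\ \sup_{[0,\sigma_0]}Y\le y_1\}$. For $n>1/Y_0$ we have $\mathbb P[\Omega_0|\Theta]\ge p'$. Let $\mathbb P_1$ have the density $1_{\Omega_0}/\mathbb P[\Omega_0|\Theta]$. This density is $\mathcal F_{\sigma_0}$-measurable, and it preserves the law of $\Theta$.

On $\Omega_0$, the drift $\beta-a'$ is bounded on $[\sigma_0,\sigma_0+1/n]$, uniformly for large $n$. Let $\mathcal Z$ be the stochastic exponential of $-\int_{\sigma_0}^\cdot(\beta-a')\,dM$. Let $\sigma_1$ be the first time after $\sigma_0$ at which $|Y|=\varepsilon_0$, or $\mathcal Z=1+\varepsilon$, or $t=\sigma_0+1/n$. Put $\mathbb P'=\mathcal Z_{\sigma_1}\mathbb P_1$. The exponential inequality gives
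$$\mathbb P'[\sigma_1<\sigma_0+1/n]\le Ce^{-cn}.$$

By the theorems of Girsanov and Lévy, $Y$ is a $\mathbb P'$-Brownian motion on $[\sigma_0,\sigma_1]$. Continue it after $\sigma_1$ with independent Brownian increments, and call the result $\tilde Y$. We take $W_s=n\tilde Y_{\sigma_0+s/n^2}$, with the correspondingly shifted and rescaled filtration. The dates $n^2(t_k-\sigma_0)^+$ are announced for this filtration.

On $\{\sigma_1=\sigma_0+1/n\}$, (H3) gives $\ell\le Cn^2(U_\tau+\int_0^\tau g_t\,dt)$, where $\tau$ is the last date of $\pi$. This includes the case $\tau\le\sigma_0$, in which $\ell=\Theta^2$ and $\Theta/n\le Y_\tau\le y_1$. On the complementary event we use $\ell\le n+1$. The conclusion follows from (H2). $\square$

**Lemma 10.** *In this setting, take $\rho=K/W^2$. Suppose that on $\{\sigma<\zeta\}$ we have $W_\sigma>0$, $K_\sigma\ge1$ and $\sigma+W_\sigma^2\le n$. Then, on this event,*
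$$\mathbb E'[\ell\,|\,\mathcal G_\sigma]\ge c\,(W_\sigma\wedge1)^2K_\sigma^{-3}e^{-K_\sigma/2}.$$

*Proof.* This is clear on $\{\tau=\sigma\}$, which belongs to $\mathcal G_\sigma$. Otherwise $\tau\ge\sigma+W_\sigma^2/K_\sigma$ by Lemma 8. Let $\Psi$ be the standard Gaussian tail function, and write $K=K_\sigma$. By scaling, the conditional expectation is at least
$$W_\sigma^2\int_{1/(K+1)}^{1/K}\Psi(s^{-1/2})\,ds\ge W_\sigma^2\,\frac{\Psi(\sqrt{K+1})}{K(K+1)}\ge cW_\sigma^2K^{-3}e^{-K/2}.\qquad\square$$

## 5 Proof of the inequality $\Gamma(L)-\Gamma_n(L)\ge n^{-C}e^{-\Lambda_n}$

Let $\pi$ satisfy $N\le n$. We apply Lemma 9 with an initial law for which $-\log W_0$ has density $\chi^2$. We then construct a change of probability under which the alarm rings with probability at least $c/n$.

### 5.1 A change of probability

We use Lamperti's clock $u=\int_0^tW_s^{-2}ds$, which runs through $[0,\infty[$ before the first zero of $W$. Processes and stopping times are now read in this clock. The process $\xi=-\log W$ satisfies $d\xi=\frac12du+dB$, where $B$ is a $\mathbb P'$-Brownian motion.

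Let $\Lambda$ be large. For $0\le u\le u_1:=8\Lambda-3$, put
$$R_*(u)=\Big(\frac{8\Lambda-u}3\Big)^{1/3},\qquad R(u)=\min\big(\sqrt{1+u},\,R_*(u)\big),$$
$$S_u=\frac{\xi_u}{R(u)},\qquad q_u=\frac1{R(u)}\,\frac{\chi'}{\chi}(S_u)+R'(u)S_u.$$
Note that $R\ge1$, $R(0)=1$ and $|RR'|\le1/2$.

The equation $d\xi=q\,du+d\tilde B$ is equivalent to
$$dS=R^{-2}\,\frac{\chi'}{\chi}(S)\,du+R^{-1}d\tilde B.$$
Its solution is a deterministic time change of the Ferrari–Spohn diffusion, whose generator is $\frac12\partial_s^2+\frac{\chi'}\chi\partial_s$. The scale density $\chi^{-2}$ is integrable neither at $0$ nor at $\infty$, and the speed measure is proportional to $\chi^2ds$. So the solution stays in $]0,\infty[$, and $S_u$ has density $\chi^2$ for every $u$.

Let $Z$ be the stochastic exponential of $\int(q-\frac12)\,dB$, set equal to $0$ from the first zero of $\xi$. It is a supermartingale. If $T_k$ is the exit time of $\xi$ from $]1/k,k[$, Girsanov's theorem shows that $\mathbb E'[Z_{u_1};T_k>u_1]$ is the probability that the above solution stays in $]1/k,k[$ until $u_1$. This tends to $1$, so $Z$ is a martingale on $[0,u_1]$.

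Under $\mathbb Q=Z_{u_1}\mathbb P'$, the process $\xi$ is positive and solves $d\xi=q\,du+d\tilde B$, with $\tilde B$ a Brownian motion. We define
$$K=2(\Lambda-2\xi-\log Z),\qquad\text{so that}\quad W^2e^{-K/2}=Ze^{-\Lambda}.\tag{7}$$
Since $d\log Z=(q-\frac12)\,d\tilde B+\frac12(q-\frac12)^2du$, we have
$$K_u+3\xi_u=2\Lambda-\xi_0-\frac u4-\int_0^uq_s^2\,ds-2\int_0^uq_s\,d\tilde B_s.\tag{8}$$
Let $\zeta$ be the first time at which $K\le1$, or $\xi=0$, or $u=u_1$.

**Lemma 11.** *We have $\mathbb E^{\mathbb Q}\int_0^{u_1}q^2du\le C\Lambda^{1/3}$ and*
$$\mathbb E^{\mathbb Q}\int_0^\zeta K_u\,du\ge\mathcal N(\Lambda)-C\Lambda\log\Lambda.$$

*Proof.* Multiply the equation of $\chi$ by $\chi$, then by $s\chi'$, and integrate over $]0,\infty[$. This gives $\int\chi'^2=\alpha-\int s\chi^2$ and $\int\chi'^2=2\int s\chi^2-\alpha$. Hence $\int s\chi^2=2\alpha/3$ and $\int\chi'^2=\alpha/3$. Using also $\int s\chi\chi'=-1/2$, we find
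$$\mathbb E^{\mathbb Q}\xi_u=\frac{2\alpha}3R,\qquad\mathbb E^{\mathbb Q}q_u^2=\frac\alpha{3R^2}-\frac{R'}R+R'^2\int s^2\chi^2.$$
We have $R^{-2}\le(1+u)^{-1}+R_*^{-2}$ and $R_*^{-2}=-9R_*'$. Moreover $\int_0^uR'/R=\log R(u)\ge0$ and $\int_0^{u_1}R'^2\le C\log\Lambda$. Therefore
$$\mathbb E^{\mathbb Q}\int_0^uq_s^2\,ds\le3\alpha\big(R_*(0)-R_*(u)\big)+C\log\Lambda.$$
This proves the first assertion, and shows that the stochastic integral in (8) is a martingale. It follows that
$$\mathbb E^{\mathbb Q}K_u\ge2\Lambda-\frac u4-3\alpha R_*(0)+\alpha R_*(u)-C\log\Lambda.$$
Since $\int_0^{8\Lambda}R_*=6\Lambda R_*(0)$, integration gives
$$\mathbb E^{\mathbb Q}\int_0^{u_1}K_u\,du\ge8\Lambda^2-18\alpha\Lambda R_*(0)-C\Lambda\log\Lambda=\mathcal N(\Lambda)-C\Lambda\log\Lambda.$$

It remains to bound the contribution of $[\zeta,u_1]$ from above. By (8) and the positivity of $\xi$, on $\{\zeta<u\}$ we have
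$$\mathbb E^{\mathbb Q}[K_u|\mathcal G_\zeta]\le1+3\xi_\zeta-(u-\zeta)/4.$$
So this contribution is at most $2\,\mathbb E^{\mathbb Q}(1+3\xi_\zeta)^2$. Now $\xi q=S\,\frac{\chi'}{\chi}(S)+RR'S^2$ is bounded in $L^1(\mathbb Q)$. Itô's formula then gives
$$\mathbb E^{\mathbb Q}\xi_\zeta^2\le\mathbb E^{\mathbb Q}\xi_0^2+\mathbb E^{\mathbb Q}\int_0^{u_1}(1+2|\xi q|)\,du\le C\Lambda.\qquad\square$$

### 5.2 Application to the lower bound

We apply Lemma 8 under $\mathbb Q$, with $\rho=K/W^2=Ke^{2\xi}$. Then $\rho\,dt=K\,du$, and
$$\frac{d\rho}\rho=\frac{dK}K+2\,d\xi+2\,du+\frac{2\,d\langle K,\xi\rangle}K,\qquad dK=-(2q+3)\,d\tilde B-\big(q^2+3q+\tfrac14\big)du.$$
Before $\zeta$ we have $K\ge1$. So the drift and the bracket of $d\rho/\rho$ are both bounded in absolute value by $C(1+q^2)\,du$. Since $0\le b<1$, Lemmas 8 and 11 give
$$\mathbb E^{\mathbb Q}\int_0^\sigma K_u\,du\le n+C\Lambda.$$

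Choose $\Lambda$ such that $\mathcal N(\Lambda)=n+C_3\sqrt n\log n$. By (1), $\Lambda=\Lambda_n+O(\log n)$. If $C_3$ is large enough, Lemma 11 gives, for large $n$,
$$\mathbb E^{\mathbb Q}\int_\sigma^\zeta K_u\,du\ge1.\tag{9}$$

The process $1/Z$ is a $\mathbb Q$-supermartingale, and $K\le2\Lambda+2\log(1/Z)$. Hence $\mathbb Q[\sup K>2\Lambda+2x]\le e^{-x}$ for $x\ge0$. The event $\{\sup K>4\Lambda\}$ therefore contributes at most $C\Lambda^2e^{-\Lambda}$ to (9). Outside this event the integral is at most $32\Lambda^2$. Consequently,
$$\Omega_1=\{\sigma<\zeta,\ K_\sigma\le4\Lambda\}\quad\text{satisfies}\quad\mathbb Q[\Omega_1]\ge c\Lambda^{-2}.$$

Before $\zeta$ we have $W\le1$. In the original clock, the alarm thus rings before time $8\Lambda\le n-1$, and Lemma 10 applies. With (7), we get
$$\mathbb E'\ell\ge c\Lambda^{-3}e^{-\Lambda}\,\mathbb E'[Z_\sigma1_{\Omega_1}]=c\Lambda^{-3}e^{-\Lambda}\,\mathbb Q[\Omega_1]\ge c\Lambda^{-5}e^{-\Lambda}.$$
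Lemma 9 now yields $\mathcal R(\pi)\ge n^{-C}e^{-\Lambda_n}$ for large $n$, uniformly in $\pi$. This completes the proof of Theorem 3. $\square$

## 6 Proof of the estimate when each observation has a price

The quantity in Theorem 4 is $\inf_\pi(\mathcal R(\pi)+\eta\,\mathbb EN)$. Fix $\varepsilon\in]0,1[$.

### 6.1 The upper bound

Choose a smooth function $\kappa\ge0$ on $[0,\infty[$, with compact support and positive on $[0,1]$, such that
$$\kappa(s)\ge2(1-2s),\qquad2\int_0^\infty\kappa\le1+\varepsilon.$$
Let $\Lambda$ be large. As long as $t_k<L$ and $z=z(Y_{t_k})<\Lambda$, take the step with margin $K=\Lambda\kappa(z/\Lambda)\ge c\Lambda$. Then stop.

We apply Lemma 6 (ii) to $G(z)=-2\Lambda^2\int_0^{z/\Lambda}\kappa$, with $A=C\Lambda$. Here $G'=-2K$ and $|G''|\le C$. By (3), $\Lambda h/\hat y\le C\sqrt{\Lambda h}$. So, for large $\Lambda$, every step satisfies
$$\mathbb E_tG(z(Y_{t'}))-G(z)\le-1_{\{t'<L\}}+\varepsilon+C\Lambda(h+h_a).$$
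We sum over the steps. As $G$ is bounded and nonpositive, we obtain first $\mathbb EN<\infty$, and then
$$(1-\varepsilon)\,\mathbb EN\le C\Lambda+\mathbb E\,|G(z(Y_\tau))|.$$
We always have $|G|\le(1+\varepsilon)\Lambda^2$. On $\{\theta=\infty\}$ we also have $|G(z(Y_\tau))|\le C\Lambda\,z(\min_{[0,L]}Y)$, and the last factor is finite. Dominated convergence and (H4) give
$$\limsup_{\Lambda\to\infty}\frac{\mathbb EN}{\Lambda^2}\le p\,\frac{1+\varepsilon}{1-\varepsilon}.$$

By Lemma 6 (i), each step loses at most $Ce^{-\Lambda}$. Also $U_\tau\le Ce^{-\Lambda}$. Hence $\mathcal R(\pi)\le C\Lambda^2e^{-\Lambda}$. We take $\Lambda=(1+\varepsilon)|\log\eta|$, so that $\mathcal R(\pi)=o(\eta)$. Letting $\eta$, and then $\varepsilon$, tend to $0$ gives the upper bound.

### 6.2 The lower bound

By the upper bound, we need only consider subdivisions with $\mathcal R(\pi)\le2\eta\log^2\eta=:e^{-\Lambda}$. Note that $\Lambda\sim|\log\eta|$. We apply Lemma 9 with $W_0=1$ and $n=\lceil\Lambda^2\rceil$, which gives $\mathbb E'\ell\le C\Lambda^4e^{-\Lambda}$.

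Put $K=2(1-\varepsilon)\Lambda+4\log W$ and $\rho=K/W^2$. Let $\zeta$ be the first time at which $K=1$, or $W=\sqrt\Lambda$, or $t=n/2$. Since $W$ reaches $0$ in finite time, $\mathbb P'[K_\zeta=1]\to1$. Lemma 10 gives
$$\mathbb E'\ell\ge c\Lambda^{-4}e^{-(1-\varepsilon)\Lambda}\,\mathbb P'[\sigma<\zeta].$$
So $\mathbb P'[\sigma<\zeta]\to0$, and $\mathbb E'K_\sigma^2=o(\Lambda^2)$, uniformly in $\pi$.

With $du=dt/W^2$, we have $dK=4\,dW/W-2\,du$. Hence $\mathbb E'u_\sigma\le\Lambda$. The drift of $K^2$ is $(16-4K)\,du$, so
$$\mathbb E'\int_0^\sigma K\,du\ge\tfrac14\big(K_0^2-\mathbb E'K_\sigma^2\big)=(1-\varepsilon)^2\Lambda^2-o(\Lambda^2).$$
The drift and the bracket of $d\rho/\rho$ are bounded by $C\,du$. Lemmas 8 and 9 therefore give
$$\frac{1+\varepsilon}{p'}\,\mathbb EN\ge\mathbb E'N'\ge(1-\varepsilon)^2\Lambda^2-o(\Lambda^2).$$
We may take $p'$ arbitrarily close to $p$, and $\varepsilon$ arbitrarily small. Theorem 4 follows. $\square$

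## 7 Proof of the estimate when $L=\infty$

We work under the assumptions of Theorem 5. The function $U=V-f$ is nonnegative and Lipschitz, and it vanishes on $\partial D$. The function $g$ is nonnegative and vanishes on $D$. Being bounded, $V$ is the $r$-potential of $g$, so that
$$\mathcal R(\pi)=\mathbb E\Big[e^{-r\tau}U(X_\tau)+\int_0^\tau e^{-rt}g(X_t)\,dt\Big].\tag{10}$$

Put $\nu=\mu/2$ and fix $\varepsilon\in]0,1/2[$. Exhaust $D$ by smooth connected domains $D_k\Subset D$ containing $x_0$. The principal Dirichlet eigenvalues of $\frac12\Delta\psi-r\psi=-\nu_k\psi/\delta^2$ on $D_k$ decrease to $\nu$.

### 7.1 The upper bound

Normalize the principal eigenfunctions at $x_0$. By the Harnack and Schauder estimates, a subsequence converges to a positive solution of
$$\tfrac12\Delta\phi-r\phi=-\nu\phi/\delta^2\quad\text{on }D.$$
This is the classical Allegretto–Piepenbrink construction. Hopf's lemma gives $\phi\ge c\delta$, and hence $U\le C\phi$ on $D$.

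The same interior estimates bound the functions $y\mapsto\phi(x+\delta(x)y)/\phi(x)$ in $C^{2,1/2}(\{|y|\le1-\varepsilon\})$, uniformly in $x\in D$. Their Laplacian at $0$ is $2(r\delta(x)^2-\nu)$. Let $h=\delta(x)^2/K$ and $E=\{|X_h-x|\le(1-\varepsilon)\delta(x)\}$. For large $K$, Taylor's formula gives
$$e^{-rh}\,\mathbb E_x[\phi(X_h);E]\le\phi(x)\big(1-\nu/K+CK^{-5/4}\big)\le\phi(x)\,e^{-(1-2\varepsilon)\nu/K}.$$
Gaussian tail bounds and the inequality $U(X_h)\le C(\delta(x)+|X_h-x|)$ give
$$\mathbb E_x\int_0^hg(X_t)\,dt+\mathbb E_x[U(X_h);E^c]\le C\phi(x)\,e^{-(1-2\varepsilon)K/2}.$$

Let now $\lambda_j=\sqrt{\nu(j+j_0)}$, with $j_0$ large. When $j\ge1$ dates remain, we take the above step with $K=2\lambda_{j-1}$, and we stop if $E$ fails. Let $\Phi_k=e^{-rt_k}\phi(X_{t_k})$ if none of the first $k$ steps has failed, and $\Phi_k=0$ otherwise.

Since $\nu/K\ge\lambda_j-\lambda_{j-1}$, we have $\mathbb E\Phi_k\le Ce^{(1-2\varepsilon)(\lambda_{n-k}-\lambda_n)}$. Then (10) gives
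$$\mathcal R(\pi)\le C\sum_{k<n}e^{-(1-2\varepsilon)\lambda_{n-k-1}}\,\mathbb E\Phi_k+C\,\mathbb E\Phi_n\le Cn\,e^{-(1-2\varepsilon)\sqrt{\nu n}}.$$

### 7.2 The lower bound

On $\bar D_k$, choose a smooth function $\tilde\delta$ with $(1+\varepsilon)\delta\le\tilde\delta\le(1+2\varepsilon)\delta$. Let $(\nu',\psi)$ be the principal Dirichlet eigenpair of $\frac12\Delta\psi-r\psi=-\nu'\psi/\tilde\delta^2$ on $D_k$, with $\psi(x_0)=1$. We fix $k$ so large that $\nu'\le(1+3\varepsilon)^2\nu$. Put
$$\Lambda=(1+\varepsilon)\sqrt{\nu'n},\qquad u_t=\int_0^t\frac{ds}{\tilde\delta(X_s)^2},\qquad K=2(\Lambda-\nu'u),\qquad\rho=\frac K{\tilde\delta(X)^2}.$$
Let $\zeta$ be the first time at which $K=1$ or $X$ leaves $D_k$. Then $\zeta\le C\sqrt n$, and on $[0,\zeta]$ the process
$$Z_t=e^{-rt+\nu'u_t}\psi(X_t)\le Ce^{-rt+\Lambda-K_t/2}$$
is a martingale.

Let $\pi$ satisfy $N\le n$, and let $\sigma$ be its alarm time. If $\sigma=\zeta$ and $Z_\sigma>0$, then $K_\sigma=1$. In that case, for large $n$,
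$$\int_0^\sigma\rho_t\,dt=\frac{4\Lambda^2-1}{4\nu'}\ge(1+\varepsilon)n,$$
and Lemma 8 forces $\int_0^\sigma b\,d\rho/\rho\ge\varepsilon n$. The drift and the bracket of this integral are at most $C\sqrt n$, so this event has probability at most $e^{-cn^{3/2}}$. Since $\mathbb EZ_\sigma=1$ and $Z\le Ce^\Lambda$, we get $\mathbb E[Z_\sigma;\sigma<\zeta]\ge1/2$ for large $n$.

For $x\in\bar D_k$ we have $U(x)\ge c$. Moreover, the ball with centre $x$ and radius $(1+\varepsilon/2)\delta(x)$ contains a set of volume at least $c$ on which $g\ge c$. Since $\tilde\delta\ge(1+\varepsilon)\delta$, the Gaussian density gives
$$\mathbb E_x\int_0^{\tilde\delta(x)^2/K}e^{-rt}g(X_t)\,dt\ge ce^{-K/2}\qquad(K\ge1).$$
In both cases of Lemma 8, the conditional expectation at time $\sigma$ of the loss in (10) is therefore at least $ce^{-r\sigma-K_\sigma/2}\ge ce^{-\Lambda}Z_\sigma$ on $\{\sigma<\zeta\}$. Hence $\mathcal R(\pi)\ge ce^{-\Lambda}$.

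Letting $\varepsilon$ tend to $0$ in the two bounds proves Theorem 5. $\square$

## 8 Applications

### 8.1 Application to Brownian motion in a domain

Let $X$ be a Brownian motion in $\mathbb R^m$. Let $(D_t)_{t\in[0,L]}$ be smooth bounded domains depending smoothly on $t$, with $X_0\in D_0$. Take the signed distance to $\partial D_t$, positive inside. Compose it with a smooth odd function whose slope lies in $[0,1]$, equals $1$ near $0$, and vanishes outside a sufficiently small interval. Call the result $y(t,x)$.

By Itô's formula, $Y_t=y(t,X_t)$ satisfies (H1) with $a=0$, and (H4) is clear. Theorems 3 and 4 then hold for every reward satisfying (H2) and (H3). Such rewards exist for every family $(D_t)$. An example is
$$\gamma(t,x)=\mathbb E_{t,x}\int_t^L1_{\{Y_s\le0\}}\,ds-(L-t)\big(y(t,x)^+\big)^2,$$
for which $\theta\wedge L$ is optimal, $U_t=(L-t)(Y_t^+)^2$ and $g_t=1_{\{Y_t\le0\}}$. So the dimension and the shape of the domains affect the loss only by a polynomially bounded factor.

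With an infinite horizon, the shape does matter. Every smooth bounded domain $D$ occurs in Theorem 5: take for $V$ the $r$-potential of $1_{D^c}$, and $f=V-\delta^2$. Consider the planar annulus $D=\{e^{-k}<|x|<1\}$ and the test function $\psi(x)=\varphi(-k^{-1}\log|x|)$, with $0\ne\varphi\in C_c^\infty(]0,1[)$. The numerator in the definition of $\mu$ is bounded in $k$. Since $\delta(x)\le|x|$, the denominator is at least $ck$. Thus $\mu\to0$ as $k\to\infty$.

### 8.2 Application to the American put

Let $dS=S(r\,dt+\varsigma\,dB)$ with $r,\varsigma>0$. We take the strike equal to $1$, $X=\log S$ and $\gamma(t,x)=e^{-rt}(1-e^x)^+$. Let $P(t,s)$ be the price of the put and $s^*(t)$ its exercise boundary. We use the following facts (Karatzas and Shreve, 1998, Section 2.7).

- The function $s^*$ is continuous and nondecreasing on $[0,L]$, with $0<s^*(t)<1$ for $t<L$.
- The function $P$ is continuous, nonincreasing in each variable, and Lipschitz in $s$ uniformly in $t$.
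- For $t<L$, we have $P(t,s)>(1-s)^+$ exactly when $s>s^*(t)$, and $P$ solves the Black–Scholes equation there.
- The process $e^{-rt}P(t,S_t)+\int_0^tre^{-ru}1_{\{S_u\le s^*(u)\}}\,du$ is a martingale.

We also use that $s^*$ is $C^1$ on $[0,L[$ (Chen and Chadam, 2007).

**Proposition 12.** *If $S_0>s^*(0)$, the problem is regular. In particular,*
$$\log\frac1{\Gamma(L)-\Gamma_n(L)}=\sqrt{\frac n8}+\frac{3^{5/3}\alpha}{2^{5/2}}\,n^{1/6}+O(\log n),$$
*and Theorem 4 holds with $p$ equal to the probability of early exercise.*

*Proof.* The process $Y_t=\varsigma^{-1}\log(S_t/s^*(t))$ satisfies (H1) and (H4), with $M=B$ and $a(t)=\varsigma^{-1}\log(s^*(t)/s^*(0))$. The martingale property and the Lipschitz bound give (H2), with
$$U_t=e^{-rt}\big(P(t,S_t)-(1-S_t)^+\big),\qquad g_t=re^{-rt}1_{\{Y_t\le0\}}.$$

It remains to bound $U$ from below. In the continuation region,
$$\tfrac12\varsigma^2s^2P_{ss}=rP-P_t-rsP_s\ge r(1-s).$$
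So $P_{ss}\ge c$ for $t\le L'$ and $s^*(t)<s\le s_1:=(1+s^*(L'))/2$. The function $P-(1-s)$ is nonnegative and vanishes at $s^*(t)$. On this set it is therefore at least $c(s-s^*(t))^2/2$. For $t\le L'$ and bounded $s\ge s_1$, the function $P-(1-s)^+$ is continuous and positive on a compact set. This proves (H3). $\square$
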